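# A NON-INTERIOR-POINT ALGORITHM FOR SEMIMONOTONE LCPS WITH CONVERGENCE OF ANY PRESCRIBED ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li proved that a non-interior-point method following the regularized central path converges globally for the P₀ linear complementarity problem (LCP) under a boundedness condition. They obtained a superlinear rate under a nondegeneracy condition that forces the solution to be unique. We modify their algorithm and extend the global result to semimonotone matrices. This is the largest class, closed under taking principal submatrices, for which such a result can hold. For almost every admissible starting point, and under a strictly weaker boundedness condition, the whole sequence of iterates converges to a solution with any prescribed Q-order $\rho>1$. Neither strict complementarity, nonsingularity, nor boundedness of the solution set is assumed. For matrices of Eaves' class L, which contains the $P_*$ and the copositive-plus matrices, feasibility alone implies the weaker condition.

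**Key words.** linear complementarity problem, non-interior-point algorithm, semimonotone matrix, regularized central path, degeneracy, Q-order of convergence

**AMS subject classifications.** 90C33, 65K05, 65H20

## 1. Introduction.

Given an $n\times n$ matrix $M$ and a vector $d\in R^n$, the problem LCP$(M,d)$ asks for a pair $(x,y)$ with

$$x\ge0,\quad y=Mx+d\ge0,\quad x^Ty=0 .$$

The matrix $M$ is a P₀ matrix if every $u\neq0$ has an index $i$ with $u_i\ne0$ and $u_i(Mu)_i\ge0$. It is *semimonotone* if such an index exists for every nonzero $u\ge0$. The semimonotone class contains the P₀ matrices and the copositive matrices, that is, those with $u^TMu\ge0$ for all $u\ge0$. In particular, it contains every nonnegative matrix.

Non-interior-point path-following methods go back to Chen and Harker [7] and Kanzow [17], and Burke and Xu [4] established a global linear rate. Zhao and Li [26, 27] introduced a regularized central path in order to treat problems without strictly feasible points. In [28] they built an algorithm on this path and proved three results.

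- For P₀ LCPs, it converges globally under Condition 2.1 below.
- The convergence is superlinear if an accumulation point $(x^*,y^*)$ satisfies $x^*+y^*>0$ and the principal submatrix of $M$ on the support of $x^*$ is nonsingular. The solution is then unique.
- For $P_*$ LCPs and suitable parameters, solvability suffices for global convergence.

Later work refined these results for P₀ matrices and their subclasses. Huang, Qi and Sun [15] obtained a subquadratic rate for P₀ LCPs under a nonsingularity condition, and a quadratic rate for monotone LCPs under strict complementarity. See also [16] and the earlier big-M method [8]. Sun and Huang [22] proved finite termination for sufficient matrices, a class for which Ma, Végh and Vladu [21] recently improved the interior-point complexity. All these methods use the P₀ property to keep their Newton matrices nonsingular. The LP-Newton method [13] converges locally and quadratically to nonisolated solutions, but it solves a linear program at each step.

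Outside the P₀ class, the main tools are pivoting and homotopy. Lemke's method [20] processes Eaves' class L in finitely many pivots [12]. The closest continuous method is that of Kojima, Megiddo and Mizuno [18], whose trajectories lead to solutions for copositive-plus and strictly semimonotone matrices. Watson [25] and Billups and Watson [3] applied probability-one homotopies [9] to complementarity problems. We know of no result for these homotopies that gives superlinear convergence to a degenerate, nonisolated solution.

This paper improves the convergence theorems of [28] in three respects.

i) The P₀ property is replaced by semimonotonicity (Theorem 3.2). No larger class closed under taking principal submatrices is possible (Theorem 3.3).

ii) For almost every admissible starting point, the nondegeneracy assumption is removed and the rate is raised to any prescribed Q-order $\rho>1$. The final iterations solve one linear system each. This local result holds for an arbitrary matrix, provided the iterates are bounded (Theorem 4.1).

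iii) For the same starting points, Condition 2.1 is replaced by the strictly weaker Condition 2.2. For P₀ matrices the new condition is also necessary for convergence (Theorem 4.2, the main result).

The problems covered include some that Lemke's method cannot solve with any covering vector (Example 6.1). There is a price: the starting point must lie in an explicit open set, and ii) and iii) exclude a null subset of it. We work in exact arithmetic and prove no complexity bound.

Several ingredients are borrowed. The path and the idea of a safeguarded fast step come from [27, 28]. The continuation step is of the standard Euler–Newton type [2], and returning to a stored point is the watchdog technique [5]. Perturbing the right-hand side to remove degeneracy is classical [6]. The limiting behavior of regularized solutions of P₀ problems was studied in [23, 24]. As in finite termination results such as [14], the high order comes from the piecewise linear structure of the LCP. The new point is Lemma 4.1, which shows that a generic perturbation controls all complementary bases, including those that become singular in the limit. As a result, the exponents in the algorithm need not depend on $n$ or on the degeneracy of the problem.

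Section 2 describes the path and the algorithm. Sections 3 and 4 treat global and local convergence. Section 5 verifies the new condition for several classes of problems, and section 6 gives examples.

*Notation.* Norms are Euclidean or spectral unless marked otherwise. We write $e$ for the vector of ones, $e_i$ for the $i$th unit vector, $J^\dagger$ for the pseudoinverse of $J$, and $\bar\alpha$ for the complement of $\alpha\subseteq\{1,\dots,n\}$. Powers, roots, absolute values and minima of vectors are componentwise. A pair $(x,y)$ is *complementary* if $x,y\ge0$ and $x^Ty=0$. The LCP is *feasible* if $Mx+d\ge0$ for some $x\ge0$, and *strictly feasible* if both inequalities can be made strict. Positive definite matrices need not be symmetric.

## 2. A non-interior-point path-following algorithm.

Fix $p>0$, a positive diagonal matrix $A$ and a vector $c$. Put $M_\theta=M+\theta^pA$. For $z=(x,y)\in R^{2n}$ and $\theta>0$, define

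$$G_\theta(z)=\begin{pmatrix}x+y-\sqrt{(x-y)^2+4\theta^6e}\\ y-M_\theta x-d-\theta c\end{pmatrix}.\tag{2.1}$$

We write $w=(z,\theta)$ and $H(w)=G_\theta(z)$ on $\Omega=R^{2n}\times(0,\infty)$. The Jacobian $\nabla G_\theta$ is taken in $z$, and $\nabla H$ in $w$. The equation $H(w)=0$ is equivalent to

$$x>0,\quad y>0,\quad x_iy_i=\theta^6\ \ (i=1,\dots,n),\quad y=M_\theta x+d+\theta c.\tag{2.2}$$

Apart from the weights, this is the regularized central path of [27, 28]. Those papers use the following assumption, in which $q\ge1$ is fixed.

**CONDITION 2.1** [27, 28]. *For all vectors $a>0$, $b$, $c$ and every scalar $\hat t$, there is $\theta^*\in(0,1]$ with the following property. The pairs $(x,y)>0$ that satisfy*

$$x_iy_i\le\theta a_i^q\ \ (i=1,\dots,n),\qquad \big\|y-M(x+\tfrac12\theta b)-d-\theta^p\operatorname{diag}(a^p)x-\theta c\big\|_\infty\le\theta\hat t$$

*for some $\theta\in(0,\theta^*]$ form a bounded set.*

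Our condition involves only the parameters in use, and only exact solutions.

**CONDITION 2.2.** *For the given $p$, $A$ and $c$, there is $\theta^*>0$ such that the solutions of the problems* LCP$(M_\theta,d+\theta c)$, $0<\theta\le\theta^*$, *form a bounded set.*

**PROPOSITION 2.1.** *Let Condition 2.1 hold.*

*(i) For every positive diagonal $A$ and every $c$, there is $\theta^*>0$ such that the complementary pairs satisfying $\|y-M_\theta x-d-\theta c\|_\infty<\theta$ for some $\theta\in(0,\theta^*]$ form a bounded set. In particular, Condition 2.2 holds.*

*(ii) If $p>1$, the solution set of* LCP$(M,d)$ *is bounded.*

*Proof.* Take $\operatorname{diag}(a^p)=A$, $b=0$ and $\hat t=1$. If $(x,y)$ is as in (i), then $(x+\delta e,y+\delta e)$ lies in the bounded set of Condition 2.1 for all small $\delta>0$. This gives (i).

If $p>1$, each solution of LCP$(M,d)$ satisfies $\|y-M_\theta x-d\|_\infty=\theta^p\|Ax\|_\infty<\theta$ for small $\theta$. So (ii) follows from (i) with $c=0$. □

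Thus, for the value $p=2$ used in the local analysis of [28], Condition 2.1 excludes unbounded solution sets. Section 6 shows that Condition 2.2 does not.

From now on, $A$ is chosen so that $M+A$ is positive definite; for instance, $A=(1+\|M\|)I$. The vector $c$ is determined by a starting point $x^0>0$ through

$$y^0=(x^0)^{-1},\qquad c=y^0-(M+A)x^0-d.\tag{2.3}$$

Then $w^0=(x^0,y^0,1)$ is a zero of $H$. We call $x^0$ *admissible* if $c>0$. The admissible points form an open set containing every sufficiently small positive vector.

The map $x^0\mapsto c$ has the nonsingular Jacobian $-(\operatorname{diag}(x^0)^{-2}+M+A)$. Hence a property that holds for almost every $c$ holds for almost every admissible $x^0$. We call $c$ *regular* if $\nabla H$ has rank $2n$ at every zero of $H$.

**LEMMA 2.1.** *(i) Almost every $c$ is regular. If $M$ is a P₀ matrix, every $c$ is regular.*

*(ii) Let $c$ in (2.3) be regular. The component of $H^{-1}(0)$ through $w^0$ is an open arc. It has an arc-length parametrization $\Gamma:(\underline s,\bar s)\to\Omega$ with $\Gamma(0)=w^0$ such that the last component of $\Gamma'(0)$ is negative. Moreover, $\theta<1$ at $\Gamma(s)$ for $s>0$, and $\Gamma(s)$ leaves every compact subset of $\Omega$ as $s\to\bar s$.*

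*Proof.* (i) The Jacobian of (2.1) in $(x,c)$ is block triangular. Its diagonal blocks are a positive diagonal matrix and $-\theta I$, so it is nonsingular. The parametrized Sard theorem [9] states that if $0$ is a regular value of a smooth map of $(w,c)$, then it is a regular value of the map of $w$ alone for almost every $c$. This proves the first claim.

If $\nabla G_\theta(z)(u,v)=0$, then $v=M_\theta u$ and $v=-Du$ for a positive diagonal matrix $D$. For a P₀ matrix this forces $u=v=0$, which proves the second claim.

(ii) The same two equations show that $\nabla G_1$ is nonsingular, since $M_1$ is positive definite. If $(x,y)$ and $(x',y')$ both solve (2.2) with $\theta=1$, then

$$(x-x')^TM_1(x-x')=-\sum_i\frac{(x_i-x_i')^2}{x_ix_i'}\le0 .$$

So $w^0$ is the only zero of $H$ with $\theta=1$.

The set $H^{-1}(0)$ is a one-dimensional manifold, closed in $\Omega$, and $\theta-1$ changes sign on it at $w^0$. If the component of $w^0$ were a circle, $\theta-1$ would vanish at a second point. The component is therefore an open arc, and $\theta<1$ on one side of $w^0$. Since $\Gamma$ is a homeomorphism onto a closed subset of $\Omega$, preimages of compact sets are compact. □

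Without the P₀ property, $\nabla G_\theta$ may be singular, so we cannot use $\theta$ to parametrize $\Gamma$. We follow the curve by arc length instead. To set the steplength, let $\sigma(w)$ be the minimum of $1$ and the smallest of the $2n$ singular values of $\nabla H(w)$, and put

$$L(w)=\big(1000n+2^{p+3}(p+1)^2\|A\|\big)\frac{1+\|x\|}{\theta^3},\qquad h(w)=\frac{\sigma(w)}{100L(w)}.$$

The neighborhood of the path is

$$\mathcal N(\beta,\theta)=\{z\in R^{2n}:\ \|G_\theta(z)\|\le\beta\theta^3\}.$$

**ALGORITHM 2.1.** Let $p>0$, $\rho>1$, $\beta\ge1$ and $A$ as above be given.

*Step 1.* Choose an admissible $x^0$, and define $y^0$ and $c$ by (2.3). Set $(z^0,\theta_0)=w^0$ and $k=j=0$. Let $t^0$ be the unit null vector of $\nabla H(w^0)$ whose last component is negative.

*Step 2 (Newton step).* Put $\tau=\theta_k^\rho$. If $\theta_k\le1/2$ and $\nabla G_\tau(z^k)$ is nonsingular, compute

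$$\hat z=z^k-\nabla G_\tau(z^k)^{-1}G_\tau(z^k).\tag{2.4}$$

If in addition $\hat z\in\mathcal N(\beta,\tau)$, set $(z^{k+1},\theta_{k+1})=(\hat z,\tau)$, increase $k$ by one, and repeat step 2. In all other cases go to step 3.

*Step 3 (Continuation step).* From the stored point $w^j$, compute

$$w^{j+1}=w^j+h(w^j)\,t^j-\nabla H(w^j)^\dagger H(w^j).\tag{2.5}$$

Let $t^{j+1}$ be the unit null vector of $\nabla H(w^{j+1})$ with $(t^j)^Tt^{j+1}>0$. Set $(z^{k+1},\theta_{k+1})=w^{j+1}$, increase $j$ and $k$ by one, and go to step 2.

*Remark 2.1.* No sign restriction is imposed on the iterates. A Newton step may land near another component of $H^{-1}(0)$. This does no harm, because step 3 always resumes from $w^j$. We omit a stopping test and study the infinite sequence.

Two lemmas are needed to show that the algorithm is well defined.

**LEMMA 2.2.** *Let $w\in\Omega$ with $\theta\le3/2$. The ball of radius $1/L(w)$ about $w$ lies in $\Omega$. On this ball, $L$ takes values in $[L(w)/2,\,2L(w)]$, and $\nabla H$ is Lipschitz with constant $L(w)$.*

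*Proof.* The radius is at most $\theta^3/1000\le\theta/400<0.004$. So $\theta$ and $1+\|x\|$ change by less than $0.4$ percent on the ball. This gives the first two claims.

For the last claim, it suffices to show that the second derivative of $H$ has norm at most $L/2$ wherever $\theta\le2$. By symmetry of that derivative, it is enough to differentiate twice along a unit vector $(u,v,\vartheta)$.

The $i$th square root in (2.1) is the norm of $(x_i-y_i,2\theta^3)$. Its second derivative is therefore at most

$$\frac{(u_i-v_i)^2+36\theta^4}{2\theta^3}+12\theta$$

in absolute value. These bounds sum to at most $\theta^{-3}+30n\theta\le500n\,\theta^{-3}$. The second block contributes at most

$$\|A\|\big(p\theta^{p-1}+p|p-1|\theta^{p-2}\|x\|\big)\le2^{p+2}(p+1)^2\|A\|(1+\|x\|)\theta^{-3}.$$

The total is at most $L/2$. □

We call $w\in\Omega$ an *anchor* if

$$\theta\le3/2,\qquad\sigma(w)>0,\qquad\|H(w)\|\le\sigma(w)h(w)/10 .$$

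At an anchor, $h(w)\le10^{-4}\min\{1,\theta\}$ and $\|H(w)\|\le\theta^3$.

**LEMMA 2.3.** *Let $w$ be an anchor, let $h=h(w)$, and let $t$ be a unit null vector of $\nabla H(w)$. For $|s|\le2h$, the closed ball $U$ of radius $10h$ about $w$ contains exactly one zero $\gamma(s)$ of $H$ with $t^T(\gamma(s)-w)=s$. The curve $\gamma$ is smooth, and $\|\gamma'(s)-t\|\le1/9$. The point $\pi(w):=\gamma(0)$ satisfies*

$$\|\pi(w)-w\|\le\frac{10\,\|H(w)\|}{9\,\sigma(w)}\le\frac h9.\tag{2.6}$$

*Proof.* Put $J=\nabla H(w)$ and

$$T_s(v)=v-J^\dagger H(v)-\big(t^T(v-w)-s\big)t .$$

The matrix $J^\dagger$ is injective, and its range is orthogonal to $t$. So the fixed points of $T_s$ are exactly the zeros of $H$ with $t^T(v-w)=s$.

Since $J^\dagger J=I-tt^T$, we have $\nabla T_s(v)=J^\dagger(J-\nabla H(v))$. By Lemma 2.2, its norm on $U$ is at most $10hL(w)/\sigma(w)=1/10$. Also,

$$\|T_s(w)-w\|\le\|H(w)\|/\sigma(w)+|s|\le2.1h .$$

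Thus $T_s$ is a contraction of $U$ into its interior. This gives existence, uniqueness and (2.6). The implicit function theorem gives smoothness and $\gamma'=\nabla T_s(\gamma)\gamma'+t$, from which $\|\gamma'-t\|\le1/9$. □

**PROPOSITION 2.2.** *Let $M$ be arbitrary and $c$ regular. Then Algorithm 2.1 is well defined, and $z^k\in\mathcal N(\beta,\theta_k)$ for all $k$. Each $w^j$ is an anchor, and $\pi(w^j)=\Gamma(s_j)$, where*

$$s_0=0,\qquad s_{j+1}\ge s_j+0.99\,h(w^j).\tag{2.7}$$

*Proof.* We prove the claims on $w^j$ by induction, together with $\Gamma'(s_j)^Tt^j>0$. They hold for $j=0$. Assume them for $j$. Write $w,t,h,\sigma,L,J$ for the quantities at $w^j$, and mark those at $w^{j+1}$ by a plus sign.

By (2.5), we have $\|w^+-w\|\le1.1h$, $\ t^T(w^+-w)=h$, and $H(w)+J(w^+-w)=0$. Since $Lh=\sigma/100$, Lemma 2.2 gives

$$\|H(w^+)\|\le\tfrac12L(1.1h)^2\le0.007\sigma h,\qquad\|J^+-J\|\le0.011\sigma .$$

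Hence $\sigma^+\ge0.98\sigma$ and $h^+\ge0.49h$, so $\|H(w^+)\|\le\sigma^+h^+/10$. The last component of $\pi(w)$ is at most $1$, so $\theta^+\le1+h/9+1.1h<3/2$. Thus $w^+$ is an anchor.

A unit null vector $t^+$ of $J^+$ satisfies

$$\|(I-tt^T)t^+\|=\|J^\dagger(J-J^+)t^+\|\le0.011 .$$

So the sign rule in step 3 determines $t^+$, and $t^Tt^+\ge0.99$.

By (2.6), $\|\pi(w^+)-w^+\|\le0.01h$. Hence $\pi(w^+)$ is a zero of $H$ in $U$, and $s^+:=t^T(\pi(w^+)-w)$ lies in $[0.99h,1.01h]$. Lemma 2.3 gives $\pi(w^+)=\gamma(s^+)$.

The curve $\gamma$ passes through $\Gamma(s_j)$, so $\gamma=\Gamma\circ\psi$ for a smooth $\psi$ with $\psi(0)=s_j$. From $t^T\gamma'=1$ we get $|\psi'|\ge1$. The induction hypothesis gives $\psi'(0)>0$, and therefore $\psi'\ge1$ throughout. This proves (2.7) with $s_{j+1}=\psi(s^+)$. Moreover, $\Gamma'(s_{j+1})$ is a positive multiple of $\gamma'(s^+)$, and $\gamma'(s^+)^Tt^+\ge0.99-1/9>0$. The induction is complete.

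Finally, each iterate either is an anchor or has passed the test in step 2. In both cases $z^k\in\mathcal N(\beta,\theta_k)$. □

## 3. Global convergence for semimonotone LCPs.

We first record that every point of the neighborhood is close to a complementary pair.

**LEMMA 3.1.** *There is a constant $K_1$ with the following property. Let $0<\theta\le3/2$, $z\in\mathcal N(\beta,\theta)$ and $m=\min(x,y)$. Then $\tilde z=(\tilde x,\tilde y)=(x-m,y-m)$ is complementary, and*

$$\|\tilde z-z\|\le K_1\theta^3,\qquad\|\tilde y-M_\theta\tilde x-d-\theta c\|\le K_1\theta^3 .$$

*Proof.* Complementarity is clear. The $i$th component of $G_\theta(z)$ differs from $2m_i$ by at most $2\theta^3$, so $|m_i|\le(1+\beta/2)\theta^3$. The vector $\tilde y-M_\theta\tilde x-d-\theta c$ equals the second block of $G_\theta(z)$ plus $(M_\theta-I)m$. □

**THEOREM 3.1.** *Let $c$ be regular. If $M$ is semimonotone, or if $\{z^k\}$ is bounded, then $\theta_k\to0$.*

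*Proof.* If step 3 is used only finitely often, then $\theta_k\le1/2$ and $\theta_{k+1}=\theta_k^\rho$ for all large $k$, and the claim follows. Assume that it is used infinitely often.

Suppose that $s_j\to s_\infty<\bar s$. Then $h(w^j)\to0$ by (2.7), and $w^j\to\Gamma(s_\infty)$ by (2.6). This is impossible, because $h$ is continuous and positive at $\Gamma(s_\infty)$. Hence $s_j\to\bar s$, and the points $\pi(w^j)=(\bar x^j,\bar y^j,\bar\theta_j)$ leave every compact subset of $\Omega$.

Suppose now that $\bar\theta_j\to\theta\in(0,1]$ along a subsequence. By (2.2), $\|\bar x^j\|\to\infty$ along it. In view of (2.6), this cannot happen if $\{z^k\}$ is bounded. If instead $M$ is semimonotone, let $u$ be an accumulation point of $\bar x^j/\|\bar x^j\|$ along the subsequence. Passing to the limit in (2.2) gives $u\ge0$ and $u_i(M_\theta u)_i=0$ for all $i$. So $(Mu)_i=-\theta^pA_{ii}u_i<0$ whenever $u_i>0$, a contradiction.

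Thus $\bar\theta_j\to0$. By (2.6), the last component of $w^j$ is at most $2\bar\theta_j$. Since step 2 only decreases $\theta$, we conclude that $\theta_k\to0$. □

We can now extend the global convergence theorem of [28].

**THEOREM 3.2.** *Let $M$ be semimonotone and let Condition 2.1 hold. For almost every admissible $x^0$, the sequence $\{z^k\}$ is bounded and each of its accumulation points solves* LCP$(M,d)$. *If $M$ is a P₀ matrix, this holds for every admissible $x^0$.*

*Proof.* By Lemma 2.1, $c$ is regular for the starting points in question. So $\theta_k\to0$, and $K_1\theta_k^3<\theta_k$ for large $k$. By Proposition 2.1(i), the pairs $\tilde z^k$ of Lemma 3.1 are bounded. The estimates of that lemma show that $z^k-\tilde z^k\to0$, and that every accumulation point is complementary and satisfies $y=Mx+d$. □

Principal submatrices of a semimonotone matrix are semimonotone. The next result shows that no algorithm can extend Theorem 3.2 to a larger class with this closure property.

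**THEOREM 3.3.** *If $M$ is not semimonotone, it has a principal submatrix $N$ such that* LCP$(N,-e)$ *satisfies Condition 2.1 for all $p$ and $q$ but has no solution.*

*Proof.* A matrix is semimonotone if and only if its transpose is [10, section 3.9]. Hence there are a principal submatrix $N$ and a vector $v>0$ with $N^Tv<0$. Then $v^T(Nx-e)<0$ for all $x\ge0$, so LCP$(N,-e)$ is infeasible.

A pair in the set of Condition 2.1 for this problem would satisfy

$$0<v^Ty\le\big(N^Tv+\theta^p\operatorname{diag}(a^p)v\big)^Tx-v^Te+O(\theta),$$

where the last term does not depend on $(x,y)$. The right-hand side is negative for small $\theta$. So the set is empty, and hence bounded, when $\theta^*$ is small. □

## 4. Local behavior of the algorithm.

For an index set $\alpha$ and $\theta\ge0$, let $B_\alpha(\theta)$ be the matrix whose $i$th column is $-M_\theta e_i$ for $i\in\alpha$ and $e_i$ otherwise. For $z=(x,y)$, let $z_{[\alpha]}\in R^n$ have $i$th component $x_i$ for $i\in\alpha$ and $y_i$ otherwise. Then

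$$y-M_\theta x=B_\alpha(\theta)z_{[\alpha]}+B_{\bar\alpha}(\theta)z_{[\bar\alpha]}.\tag{4.1}$$

The determinant of $B_\alpha(\theta)$ is a nonzero polynomial in $\theta^p$. For small $\theta>0$ we may therefore define

$$\xi^\alpha(\theta)=B_\alpha(\theta)^{-1}(d+\theta c).$$

Let $z^\alpha(\theta)=(x^\alpha(\theta),y^\alpha(\theta))$ be the pair with $z_{[\alpha]}=\xi^\alpha(\theta)$ and $z_{[\bar\alpha]}=0$. Each of its components has the form

$$f(\theta)=f_1(\theta^p)+\theta f_2(\theta^p),\qquad f_1,f_2\ \text{rational}.\tag{4.2}$$

Expand $f_1$ and $f_2$ in Laurent series and collect equal powers of $\theta$. The resulting series converges absolutely for small $\theta>0$, and only finitely many exponents lie below any given bound. So either $f$ vanishes for all small $\theta$, or $f(\theta)=\kappa\theta^\nu(1+o(1))$ with $\kappa\ne0$. In the second case we say that $f$ has *exact order* $\nu$.

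The inverse of $B_\alpha(\theta)$ may grow like a high power of $1/\theta$. The following lemma shows that, for most $c$, each row of the inverse is controlled by the corresponding component of $\xi^\alpha$.

**LEMMA 4.1.** *There is a finite union $E$ of hyperplanes, depending on $M,d,A,p$, such that every $c\notin E$ has the following properties.*

*(i) There are $K>0$ and $\bar\theta>0$ such that, for all $\alpha$, all $i$ and all $\theta\in(0,\bar\theta]$, the matrix $B_\alpha(\theta)$ is nonsingular and*

$$\theta\max\{1,\|e_i^TB_\alpha(\theta)^{-1}\|\}\le K\,|\xi_i^\alpha(\theta)|.\tag{4.3}$$

*(ii) If $B_\alpha(0)$ is singular, then $c$ is not in its range.*

*Proof.* Fix $\alpha$ and $i$, and put $\ell(\theta)^T=e_i^TB_\alpha(\theta)^{-1}$. This is a nonzero vector of rational functions of $\theta^p$. So $\ell(\theta)=\theta^{pr}(\ell^0+o(1))$ for an integer $r$ and a vector $\ell^0\ne0$.

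The function $\ell(\theta)^Td$ vanishes identically or has an exact order. Hence $\ell(\theta)^Td/\theta^{1+pr}$ has a limit $\kappa\in[-\infty,\infty]$. Neither $\ell^0$ nor $\kappa$ depends on $c$, and

$$\lim_{\theta\to0}\frac{\xi_i^\alpha(\theta)}{\theta\|\ell(\theta)\|}=\frac{\kappa+(\ell^0)^Tc}{\|\ell^0\|}.$$

If $\kappa$ is finite, include the hyperplane $\{c:\kappa+(\ell^0)^Tc=0\}$ in $E$. The limit is then nonzero for every $c\notin E$. Also, $\|\ell(\theta)\|$ is bounded away from zero, because $\ell(\theta)^TB_\alpha(\theta)e_i=1$. There are finitely many pairs $(\alpha,i)$, so (i) follows.

For (ii), include in $E$ a hyperplane containing the range of each singular $B_\alpha(0)$. □

We call $c$ *generic* if it is regular and lies outside $E$. Almost every admissible $x^0$ gives a generic $c$. In the rest of this section, $c>0$ is generic.

By (4.3), each $\xi_i^\alpha$ has constant sign on $(0,\bar\theta]$. We call $\alpha$ a *branch* if $\xi^\alpha>0$ there. For $\theta\le\bar\theta$, the solutions of LCP$(M_\theta,d+\theta c)$ are exactly the points $z^\alpha(\theta)$ with $\alpha$ a branch.

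By (4.2), as $\theta\to0$, either $z^\alpha(\theta)$ converges or $\|z^\alpha(\theta)\|\to\infty$. We call the branch *bounded* or *unbounded* accordingly. Thus Condition 2.2 holds if and only if every branch is bounded.

Put $\alpha(z)=\{i:x_i>y_i\}$.

**LEMMA 4.2.** *There is a constant $K_2$ such that, for all sufficiently small $\theta$ and all $z\in\mathcal N(\beta,\theta)$, the set $\alpha=\alpha(z)$ is a branch, and*

$$\min_i|x_i-y_i|\ge\frac{\theta}{2K},\qquad\|z-z^\alpha(\theta)\|\le K_2\theta^2\|z^\alpha(\theta)\|.\tag{4.4}$$

*Proof.* The pair $\tilde z$ of Lemma 3.1 has $\tilde z_{[\alpha]}=|x-y|$ and $\tilde z_{[\bar\alpha]}=0$. By (4.1),

$$B_\alpha(\theta)\,|x-y|=d+\theta c+r,\qquad\|r\|\le K_1\theta^3 .$$

Multiplying by $e_i^TB_\alpha(\theta)^{-1}$ and using (4.3), we obtain

$$\big|\,|x_i-y_i|-\xi_i^\alpha(\theta)\big|\le KK_1\theta^2\,|\xi_i^\alpha(\theta)|.\tag{4.5}$$

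Let $KK_1\theta^2\le1/2$. Since $|x_i-y_i|\ge0$ and $\xi_i^\alpha(\theta)\ne0$, (4.5) forces $\xi_i^\alpha(\theta)>0$. It also gives $|x_i-y_i|\ge\xi_i^\alpha(\theta)/2\ge\theta/(2K)$.

Finally, (4.5) yields $\|\tilde z-z^\alpha(\theta)\|\le KK_1\theta^2\|z^\alpha(\theta)\|$. The same bound holds for $\|z-\tilde z\|$, because $\theta\le K\|z^\alpha(\theta)\|$. So we may take $K_2=2KK_1$. □

Next we show that the Newton step succeeds near a bounded branch, even if $B_\alpha(0)$ is singular.

**LEMMA 4.3.** *For all sufficiently small $\theta$ the following holds. Let $z\in\mathcal N(\beta,\theta)$, let $\alpha=\alpha(z)$ be a bounded branch, and let $\tau=\theta^\rho$. Then $\nabla G_\tau(z)$ is nonsingular, and the point $\hat z=z-\nabla G_\tau(z)^{-1}G_\tau(z)$ satisfies $\hat z\in\mathcal N(\beta,\tau)$ and $\alpha(\hat z)=\alpha$.*

*Proof.* The constants in the $O$-terms below do not depend on $z$ or $\theta$. Put $\delta_i=|x_i-y_i|$ and $R_i=\sqrt{\delta_i^2+4\tau^6}$. We write the Newton system

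$$G_\tau(z)+\nabla G_\tau(z)(\hat z-z)=0$$

in the unknowns $u=\hat z_{[\alpha]}$ and $v=\hat z_{[\bar\alpha]}$.

For $i\le n$, its $i$th equation is

$$\Big(1-\frac{x_i-y_i}{R_i}\Big)\hat x_i+\Big(1+\frac{x_i-y_i}{R_i}\Big)\hat y_i=\frac{4\tau^6}{R_i},$$

that is, $(R_i-\delta_i)u_i+(R_i+\delta_i)v_i=4\tau^6$. So the first block reads $v=g-Du$, where $D$ is diagonal and

$$g_i=\frac{4\tau^6}{R_i+\delta_i},\qquad D_{ii}=\frac{4\tau^6}{(R_i+\delta_i)^2}.$$

By (4.4), $R_i+\delta_i\ge\theta/K\ge\tau/K$. Hence $g=O(\tau^5)$ and $D=O(\tau^4)$.

The second block is $\hat y-M_\tau\hat x=d+\tau c$. By (4.1) it reads

$$u=\xi^\alpha(\tau)-Cv,\qquad C=B_\alpha(\tau)^{-1}B_{\bar\alpha}(\tau).$$

Since $\xi^\alpha$ is bounded, (4.3) gives $C=O(1/\tau)$.

Eliminating $u$ leaves

$$(I-DC)v=g-D\xi^\alpha(\tau),\qquad DC=O(\tau^3).$$

So the Newton system has exactly one solution, and $\nabla G_\tau(z)$ is nonsingular. Moreover,

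$$v=O(\tau^4),\qquad u=\xi^\alpha(\tau)+O(\tau^3).$$

As $\xi_i^\alpha(\tau)\ge\tau/K$, we get $u_i-v_i\ge\tau/(2K)$ for small $\theta$. Therefore $\alpha(\hat z)=\alpha$.

The second block of $G_\tau(\hat z)$ vanishes. The $i$th component of the first block is

$$2v_i-\frac{4\tau^6}{\sqrt{(u_i-v_i)^2+4\tau^6}+(u_i-v_i)}=O(\tau^4).$$

Hence $\|G_\tau(\hat z)\|\le\beta\tau^3$ for small $\theta$. □

**THEOREM 4.1.** *Let $M$ be any real square matrix, and let $c>0$ be generic. Suppose that $\{z^k\}$ has a bounded subsequence along which $\theta_k\to0$; by Theorem 3.1, this holds whenever $\{z^k\}$ is bounded. Then step 3 is used only finitely often, the whole sequence converges to a solution $z^*$ of* LCP$(M,d)$, *and*

$$\lim_{k\to\infty}\frac{\|z^{k+1}-z^*\|}{\|z^k-z^*\|^\rho}\in(0,\infty).\tag{4.6}$$

*Proof.* Passing to a further subsequence, we may assume that $\alpha(z^k)$ is a fixed branch $\alpha$. By (4.4), $\|z^\alpha(\theta_k)\|\le2\|z^k\|$ for large $k$ in the subsequence. So $\alpha$ is bounded.

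Choose $k_0$ in the subsequence so that $\theta_{k_0}\le1/2$ and Lemma 4.3 applies to all $\theta\le\theta_{k_0}$. By induction, for every $k\ge k_0$ the Newton step is accepted, $\theta_{k+1}=\theta_k^\rho$, and $\alpha(z^k)=\alpha$.

The limit $z^*=(x^*,y^*)$ of $z^\alpha(\theta)$ solves LCP$(M,d)$, and

$$(y^\alpha(\theta)-y^*)-M(x^\alpha(\theta)-x^*)=\theta^pAx^\alpha(\theta)+\theta c\ge\theta c>0 .$$

So $\|z^\alpha(\theta)-z^*\|$ is at least a positive multiple of $\theta$. The components of $z^\alpha(\theta)-z^*$ have the form (4.2). Consequently,

$$\|z^\alpha(\theta)-z^*\|=\kappa\theta^\nu(1+o(1))\quad\text{with }\kappa>0\text{ and }0<\nu\le1 .$$

By (4.4), $z^k-z^\alpha(\theta_k)=O(\theta_k^2)=o(\theta_k^\nu)$. Thus $\|z^k-z^*\|=\kappa\theta_k^\nu(1+o(1))$, and the limit in (4.6) equals $\kappa^{1-\rho}$. □

We now combine the global and local analyses.

**THEOREM 4.2 (Main result).** *Let $M$ be semimonotone, and let $p>0$, $\rho>1$ and $\beta\ge1$ be arbitrary. For almost every admissible $x^0$, namely whenever $c$ is generic, exactly one of the following occurs.*

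*(a) Algorithm 2.1 eventually takes only Newton steps, and $\{z^k\}$ converges to a solution of* LCP$(M,d)$ *with Q-order $\rho$, as in (4.6).*

*(b) $\|z^k\|\to\infty$, and $\alpha(z^k)$ is an unbounded branch for all large $k$.*

*Case (a) occurs under Condition 2.2, and hence under Condition 2.1. If $M$ is a P₀ matrix, then (a) occurs if and only if Condition 2.2 holds.*

*Proof.* By Theorem 3.1, $\theta_k\to0$. If $\{z^k\}$ has a bounded subsequence, Theorem 4.1 gives (a). Otherwise $\|z^k\|\to\infty$. By (4.4), $\|z^k\|\le2\|z^{\alpha(z^k)}(\theta_k)\|$ for large $k$, so (b) holds. Under Condition 2.2 there is no unbounded branch, which excludes (b).

If $M$ is a P₀ matrix, then $M_\theta$ is a P matrix, and LCP$(M_\theta,d+\theta c)$ has exactly one solution [10, sections 3.3–3.4]. So there is exactly one branch. In case (a) it is bounded, by the proof of Theorem 4.1, and Condition 2.2 follows. □

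## 5. Special cases.

We now give assumptions on $M$ and $d$ that guarantee case (a) of Theorem 4.2. Throughout this section, $c>0$ is generic.

**LEMMA 5.1.** *If $\alpha$ is an unbounded branch, there is $u\ne0$ such that, with $v=Mu$,*

$$u\ge0,\qquad v\ge0,\qquad u_{\bar\alpha}=0,\qquad v_\alpha=0 .$$

*Proof.* We have $y^\alpha=M_\theta x^\alpha+d+\theta c$, so $\|x^\alpha(\theta)\|\to\infty$. Divide this equation by $\|x^\alpha(\theta)\|$, and let $u$ be an accumulation point of $x^\alpha(\theta)/\|x^\alpha(\theta)\|$. □

The first assumption concerns only the matrix. Conditions of this kind appear in Doverspike's stability theory [11].

**CONDITION 5.1.** *Whenever* LCP$(M,d')$ *is strictly feasible, its solution set is bounded (possibly empty).*

The problem to be solved need not itself be strictly feasible, and its solution set may be unbounded.

**THEOREM 5.1.** *Let $M$ be semimonotone and satisfy Condition 5.1, and let $c>0$ be generic.*

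*(i) If* LCP$(M,d)$ *is feasible, then case (a) occurs.*

*(ii) Otherwise case (b) occurs. For all large $k$, with $\alpha=\alpha(z^k)$, the system*

$$0\ne\lambda\ge0,\qquad M^T\lambda\le0,\qquad\lambda_{\bar\alpha}=0,\qquad(M^T\lambda)_\alpha=0\tag{5.1}$$

*is solvable. Every solution satisfies $\lambda^Td<0$, and so certifies infeasibility.*

*Proof.* Let $\alpha$ be an unbounded branch, and take $u,v$ from Lemma 5.1. Let $x'$ and $y'$ be the indicator vectors of $\alpha$ and $\bar\alpha$, and put $d'=y'-Mx'$. Then $(x'+su,y'+sv)$ solves LCP$(M,d')$ for all $s\ge0$.

By Condition 5.1, $d'$ lies outside the open convex cone $\{y-Mx:x>0,\ y>0\}$. Separation gives $\lambda\ne0$ with $\lambda\ge0$, $M^T\lambda\le0$ and $\lambda^Td'\le0$. But

$$\lambda^Td'=\lambda^Ty'-(M^T\lambda)^Tx'$$

is a sum of nonnegative terms. So all these terms vanish, and $\lambda$ solves (5.1).

For any solution of (5.1), we have $\lambda^Ty^\alpha(\theta)=\lambda^TMx^\alpha(\theta)=0$. Therefore

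$$\lambda^Td=-\theta^p\lambda^TAx^\alpha(\theta)-\theta\lambda^Tc<0 .$$

It follows that $\lambda^T(Mx+d)<0$ for all $x\ge0$.

Thus an unbounded branch implies infeasibility, while case (a) implies feasibility. Both claims now follow from Theorem 4.2. □

Eaves' class L [12] consists of the semimonotone matrices with the following property. For every solution $(u,v)$ of LCP$(M,0)$ with $u\ne0$, there are nonnegative diagonal matrices $D_1,D_2$ with $D_2u\ne0$ and $(D_1M+M^TD_2)u=0$. This class contains the semimonotone R₀ matrices, the copositive-plus matrices [12], and the $P_*$ matrices [1].

**COROLLARY 5.1.** *Let $M\in\mathrm L$ and let* LCP$(M,d)$ *be feasible. For almost every admissible $x^0$, Algorithm 2.1 converges to a solution with Q-order $\rho$.*

*Proof.* We check Condition 5.1. The solution set of LCP$(M,d')$ is a finite union of polyhedra. If it is unbounded, it contains a ray $(x+su,y+sv)$, $s\ge0$, with $u\ne0$. Then $(u,v)$ solves LCP$(M,0)$, and $x_iv_i=u_iy_i=0$ for all $i$.

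Put $\lambda=D_2u$. Then $0\ne\lambda\ge0$ and $M^T\lambda=-D_1v\le0$. Also, $\lambda^Td'=\lambda^Ty+x^TD_1v=0$. So $\lambda^T(Mx'+d')\le0$ for all $x'\ge0$, and LCP$(M,d')$ is not strictly feasible. □

*Remark 5.1.* For $P_*$ matrices, Theorem 5.1 of [28] restricts $\beta$ and $c$ when $p>1$, and it gives no rate. Corollary 5.1 allows every $p>0$ and $\beta\ge1$. It also applies to LCP$(M,-e)$ for every entrywise positive $M$. It therefore yields a symmetric equilibrium of any symmetric bimatrix game, degenerate or not.

The next assumption is the classical existence condition for copositive LCPs [10, section 3.8].

**THEOREM 5.2.** *Let $M$ be copositive, and suppose that $d^Tu\ge0$ for every solution $(u,v)$ of* LCP$(M,0)$. *If $c>0$ is generic, then case (a) occurs.*

*Proof.* Suppose that $\alpha$ is an unbounded branch, and take $u,v$ from Lemma 5.1. Then $(u,v)$ solves LCP$(M,0)$. Since $u^TMu=0$, the vector $u$ minimizes $x^TMx$ over $x\ge0$. Hence $(M+M^T)u\ge0$.

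Write $(x,y)=z^\alpha(\theta)$. As $x^Tv=0$, we have $u^TMx=x^T(M+M^T)u\ge0$. Therefore

$$0=u^Ty=u^TMx+\theta^pu^TAx+u^Td+\theta u^Tc>0,$$

a contradiction. □

For P₀ matrices and $p>1$, convergence can be characterized without reference to the regularization.

**THEOREM 5.3.** *Let $M$ be a P₀ matrix, let $p>1$, and let $c>0$ be generic. Case (a) occurs if and only if* LCP$(M,d+\theta c)$ *is solvable for arbitrarily small $\theta>0$. In particular, it occurs if* LCP$(M,d')$ *is solvable for all $d'$ near $d$.*

*Proof.* Whenever $B_\alpha(0)$ is nonsingular, we have

$$\xi^\alpha(\theta)=B_\alpha(0)^{-1}(d+\theta c)+O(\theta^p).\tag{5.2}$$

Suppose that the perturbed problems are solvable along a sequence $\theta\downarrow0$. Then there is one set $\alpha$ such that $d+\theta c\in B_\alpha(0)R^n_+$ for infinitely many of these $\theta$. Subtracting two of these relations shows that $c$ is in the range of $B_\alpha(0)$. So $B_\alpha(0)$ is nonsingular by Lemma 4.1(ii).

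For these $\theta$, (5.2) gives $\xi_i^\alpha(\theta)\ge-O(\theta^p)$. Since $|\xi_i^\alpha(\theta)|\ge\theta/K$ and $p>1$, we get $\xi^\alpha>0$. Thus $\alpha$ is a bounded branch. It is the only branch, so (a) occurs.

Conversely, suppose that (a) occurs, and let $\alpha$ be the bounded branch. By (4.3), $B_\alpha(\theta)^{-1}=O(\theta^{-1})=o(\theta^{-p})$. Its entries are rational in $\theta^p$, so they have no pole at zero. Hence $B_\alpha(0)$ is nonsingular. Now (5.2) and $\xi_i^\alpha(\theta)\ge\theta/K$ give $B_\alpha(0)^{-1}(d+\theta c)>0$ for small $\theta$. This provides a solution of LCP$(M,d+\theta c)$. □

## 6. Examples.

The following examples are worked out exactly. The first two use the matrices

$$M^{(1)}=\begin{pmatrix}1&1&0&0\\1&1&0&0\\1&-1&0&1\\-1&1&1&0\end{pmatrix},\qquad M^{(2)}=\begin{pmatrix}1&1&0&0\\1&1&0&0\\-1&1&1&0\\-1&1&2&0\end{pmatrix},$$

and the abbreviation $s=x_1-x_2$.

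*Example 6.1.* Let $M=M^{(1)}$ and $d=(-2,-2,1,1)$. The matrix is semimonotone: for nonzero $u\ge0$, use index 1 or 2 if $u_1+u_2>0$, and index 3 or 4 otherwise. It is not a P₀ matrix, as $u=(0,0,1,-1)$ shows. It is not copositive, as $u=(0,1,2,0)$ shows.

Every solution has $x_1+x_2=2$. If $s>1$, then $y_4\ge0$ forces $x_3>0$, while $y_3>0$. The case $s<-1$ is symmetric. So $|s|\le1$, and $x_1,x_2>0$ in every solution. The solution set is unbounded, since it contains $x=(3/2,1/2,0,t)$ for all $t\ge0$.

The first two rows of $M$ are equal, so $M_{\alpha\alpha}$ is singular whenever $\alpha\supseteq\{1,2\}$. Hence the nondegeneracy assumption of [28] fails at every solution. For the same reason, there is no complementary feasible basis, so Lemke's method fails for every covering vector.

Now take $A=5I$ and $p<1$. The first two equations of LCP$(M_\theta,d+\theta c)$ form a positive definite LCP in $(x_1,x_2)$. For small $\theta$, its solution is given by

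$$s=\frac{\theta^{1-p}(c_2-c_1)}5,\qquad x_1+x_2=\frac{4-\theta(c_1+c_2)}{2+5\theta^p}.$$

Then $y_3,y_4>0$, so $x_3=x_4=0$. Thus Condition 2.2 holds for every $c>0$. For almost every admissible $x^0$, the iterates converge with Q-order $\rho$ to the solution with $x^*=(1,1,0,0)$.

*Example 6.2.* Let $M=M^{(2)}$ and $d=(-2,-2,0,-1)$. The matrix is block triangular with positive semidefinite diagonal blocks, so it is a P₀ matrix. The solutions are the vectors $x\ge0$ with

$$x_1+x_2=2,\qquad|s|\ge1,\qquad x_3=\max\{s,0\},\qquad x_4(|s|-1)=0 .$$

They form an unbounded and disconnected set.

For $A=5I$ and $c=e$, the regularized problem has $s=x_3=0$ and $x_4=(1-\theta)/(5\theta^p)$. By Proposition 2.1(i), Condition 2.1 fails for every $p$ and $q$.

On the other hand, LCP$(M,d')$ is solvable for all $d'$ near $d$. Take $(x_1,x_2)=(-d_1',0)$ if $d_1'\le d_2'$, and $(x_1,x_2)=(0,-d_2')$ otherwise. Then take $x_3=\max\{s-d_3',0\}$ and $x_4=0$, which leaves $y_4$ close to $1$. By Theorem 5.3, the algorithm with $p>1$ converges with Q-order $\rho$ for almost every admissible $x^0$. So the improvement over [28] is strict even within the P₀ class.

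*Example 6.3.* Solvability alone is not enough. Let

$$M=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad d=(-1,0).$$

Then $M$ is a P₀ matrix, and $x=(0,1)$ is a solution. For $c>0$ and small $\theta$, the regularized problem has $x_2=0$ and $x_1=(1-\theta c_1)/(A_{11}\theta^p)$. So case (b) occurs for every generic $c>0$.

## 7. Final remarks.

The P₀ property has two roles in [28]. It keeps the regularized path bounded while $\theta$ stays away from zero, and it makes the Newton matrices nonsingular. Semimonotonicity suffices for the first role. A generic choice of $c$ replaces the second, and by Lemma 4.1 it also replaces the nondegeneracy assumption.

Our rates are asymptotic. The steplength in step 3 was chosen to keep the proof short and is very conservative, and we have not tested the method numerically. We give no bound on the number of continuation steps. Nor does the algorithm solve every solvable P₀ LCP, as Example 6.3 shows; deciding solvability in that class is NP-complete [19].
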